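# A short proof of the closed-form solution to the mean field Jacobi game for sustainable tourism

Claude

*Autonomous unpublished manuscript*

**Abstract**
Yoshioka (2024) obtained a closed-form solution to a stationary mean field game in which travel demand is a controlled Jacobi process subject to model uncertainty. A shorter and complete proof is given here. For the utility $Qx-Px^2/2$ with $P\ge0$ and $Q>0$, suppose that the consistency equation has an interior solution at which the agent can shift the drift more cheaply than nature. Two moment balances then turn the objective into the claimed value plus a difference of two squares. This gives the optimal feedback controls, and the value over any admissible sets containing them, without dynamic programming or a verification theorem. A second identity replaces the perturbation argument for the consistency equation. With the original hypotheses on the cost, it gives unique solvability for all $0\le P\le Q$, in place of sufficiently small $P$.

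**Keywords:** Jacobi process; Mean field game; Model uncertainty; Completion of squares

## 1. Introduction

### 1.1 Problem background

The use of a tourist site results from the decisions of many travelers, each of whom reacts to the crowd. Mean field games (MFGs) describe such interactions through a representative agent (Lasry and Lions, 2007). Andria et al. (2023) used them to study tourist flows on networks. Explicit solutions are available mainly for linear-quadratic models (e.g., Bardi and Priuli, 2014).

Yoshioka (2024) proposed an MFG in which travel demand lies in $[0,1]$ and an adversary, called nature, distorts its dynamics in the manner of Hansen and Sargent (2001). The main result of that paper consists of three propositions. The first gives the value function, the optimal controls, and the controlled process, provided that a scalar consistency equation has a suitable solution. The other two give conditions for this equation to be uniquely solvable. Yoshioka (2026) later studied tipping in a related diffusion without mean field effects.

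The original proof uses dynamic programming to obtain coupled Hamilton–Jacobi–Bellman and Fokker–Planck equations. It inserts a quadratic guess, selects one of two roots, and checks integrability. For optimality, it refers to verification arguments written for other models. The consistency equation is treated by perturbation from the case of linear utility. We know of no other proof.

### 1.2 Aim and contribution

Our aim is to prove all three propositions by elementary identities.

The first contribution is a proof of the closed-form solution that applies Itô's formula only to the state and its square. Adding the two resulting balances to the objective gives an exact formula for the payoff, from which both saddle-point inequalities can be read. No optimality system, exclusion of a second root, or verification theorem is needed. Apart from basic stochastic calculus, the only results cited in the proof concern the uncontrolled Jacobi process.

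The second contribution is a rearrangement of the consistency equation in which every term is monotone. It replaces the perturbation argument and gives an explicit parameter range. It also covers costs vanishing at zero, for which the monotonicity used in the original argument fails (**Remark 2**).

The model and the solution formulas are due to Yoshioka (2024). Completion of squares is classical; Duncan and Pasik-Duncan (2012, 2017) developed it as a direct alternative to dynamic programming. Sun et al. (2016) characterized feedback saddle points of infinite-horizon linear-quadratic games, with an affine diffusion coefficient in place of the square root considered here. Treating moment balances as linear constraints comes from the linear programming approach to control (e.g., Helmes and Stockbridge, 2000). What we add is the application of these ideas to this game, together with the monotone identity (18).

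### 1.3 Organization of this paper

**Section 2** collects facts about Jacobi processes and model uncertainty. **Section 3** defines the game, states the three propositions, and treats the consistency equation. **Section 4** gives conclusions. The proof of **Proposition 1** is in the **Appendix**.

## 2. Jacobi processes

Write $D=(0,1)$ and $\bar D=[0,1]$. The process $B$ is a standard Brownian motion on a filtered probability space, and $\sigma>0$ is fixed.

### 2.1 Classical Jacobi process

For $k>0$ and $m\in D$, consider

$$
dX_t=k(m-X_t)\,dt+\sigma\sqrt{X_t(1-X_t)}\,dB_t. \tag{1}
$$

We use three known facts.

- **(J1)** For every initial state in $\bar D$, equation (1) has a pathwise unique, continuous, strong solution with values in $\bar D$ (Theorem 6.1.1 in Alfonsi, 2015).
- **(J2)** The beta law with parameters $2km/\sigma^2$ and $2k(1-m)/\sigma^2$ is stationary (Forman and Sørensen, 2008). Any stationary law has mean $m$, as taking expectations in (1) shows.
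- **(J3)** Almost surely, the solution lies in $D$ for Lebesgue-almost every $t$ (Theorem 5.3 in Filipović and Larsson, 2016, with the polynomials $x$ and $1-x$).

### 2.2 Model uncertainty

In Yoshioka (2024), a distortion $w$ adds $\sigma\sqrt{X_t(1-X_t)}\,w_t$ to the drift. Nature pays for it at the rate $\frac\eta2X_t(1-X_t)w_t^2$, where $\eta>0$. Both expressions depend only on

$$
v_t=\sqrt{X_t(1-X_t)}\,w_t. \tag{2}
$$

We therefore use $v$ as nature's control, with added drift $\sigma v$ and cost $\eta v^2/2$. As in the original game, the dynamics and all expectations are taken under the distorted measure.

## 3. Mean field game

### 3.1 Controlled system and objective function

Fix $b,\delta,Q>0$ and $P\ge0$. For a process $Z$, write

$$
\langle Z\rangle=\mathbb E\int_0^\infty e^{-\delta t}Z_t\,dt. \tag{3}
$$

A *play* from $x\in\bar D$ is a progressively measurable triple $(X,u,v)$ such that $X$ is continuous and $\bar D$-valued, $\langle u^2+v^2\rangle<\infty$, and

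$$
dX_t=(u_t+\sigma v_t-bX_t)\,dt+\sigma\sqrt{X_t(1-X_t)}\,dB_t,\qquad X_0=x. \tag{4}
$$

The probability space may depend on the play. Through (2), every admissible pair $(u,w)$ of the original paper gives a play.

Let the cost $c:\bar D\to[0,\infty)$ be continuous and nondecreasing. Given the stationary population mean $m$, the agent chooses $u$ to maximize, and nature chooses $v$ to minimize,

$$
J(x,u,v)=\Big\langle QX-\frac P2X^2-\frac{c(m)}2u^2+\frac\eta2v^2\Big\rangle. \tag{5}
$$

A single agent cannot change $m$. In equilibrium, the optimally controlled process must have stationary mean $m$.

A *control* is a non-anticipating rule for choosing $u_t$ or $v_t$, such as a feedback from the current state. Sets $\mathbb U$ and $\mathbb W$ of controls are *admissible* if every pair in $\mathbb U\times\mathbb W$ generates a unique play from each initial state. This makes explicit the original requirement that $J$ be defined on $\bar D\times\mathbb U\times\mathbb W$, with a unique state process in $\bar D$ (see also **Remark 1**). The value function is

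$$
\sup_{u\in\mathbb U}\inf_{v\in\mathbb W}J(x,u,v),\qquad x\in\bar D. \tag{6}
$$

### 3.2 Moment balances

Set $\rho=b+(\delta+\sigma^2)/2$. The following lemma takes the place of the optimality system.

**Lemma 1** *Every play from $x$ satisfies, with $z=u+\sigma v$,*

$$
x+\big\langle z-(\delta+b)X\big\rangle=0, \tag{7}
$$

$$
\frac{x^2}2+\Big\langle zX+\frac{\sigma^2}2X-\rho X^2\Big\rangle=0. \tag{8}
$$

*Proof.* By Itô's formula, the drifts of $e^{-\delta t}X_t$ and $e^{-\delta t}X_t^2/2$ are $e^{-\delta t}$ times the bracketed expressions. Their stochastic integrals have bounded integrands, and hence mean zero. Take expectations at time $T$ and let $T\to\infty$. The terminal terms vanish because $X$ is bounded, and the integrals converge because $\langle|z|\rangle<\infty$. □

### 3.3 Closed-form solution

Define the following functions of $m$:

$$
M=\frac12\Big(\frac1{c(m)}-\frac{\sigma^2}\eta\Big),\qquad S=\rho+\sqrt{\rho^2+2MP},\qquad A=-\frac PS, \tag{9}
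$$

$$
k=b-2MA,\qquad E=\frac{Q+\sigma^2A/2}{\delta+k},\qquad F=\frac{ME^2}\delta. \tag{10}
$$

They are well defined whenever $0<M<\infty$. The condition $M>0$ says that $c(m)<\eta/\sigma^2$, so that shifting the drift is cheaper for the agent than for nature. The *consistency equation* is

$$
m=G(m),\qquad G(m)=\frac{2ME}k. \tag{11}
$$

Rationalizing gives $A=(\rho-\sqrt{\rho^2+2MP})/(2M)$. Thus $A$ and $E$ are the constants $A_-$ and $E_-$ of Yoshioka (2024), and (11) is Eq. (33) there. The propositions below carry the same numbers as the originals.

**Proposition 1** *Let $m^*\in D$ solve (11), with $0<M(m^*)<\infty$. Evaluate $c$, (5), (9), and (10) at $m=m^*$, and set*

$$
\Phi(x)=\frac A2x^2+Ex+F,\qquad u^*(x)=\frac{Ax+E}c,\qquad v^*(x)=-\frac\sigma\eta(Ax+E). \tag{12}
$$

*(a) Every play from $x\in\bar D$ satisfies*

$$
J(x,u,v)=\Phi(x)-\underbrace{\frac c2\big\langle(u-u^*(X))^2\big\rangle}_{\text{Deviation of the agent}}+\underbrace{\frac\eta2\big\langle(v-v^*(X))^2\big\rangle}_{\text{Deviation of nature}}. \tag{13}
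$$

*(b) The feedback pair $(u^*,v^*)$ generates a unique play from each $x\in\bar D$. Its state is the $\bar D$-valued Jacobi process*

$$
dX_t=\big(2ME-(b-2MA)X_t\big)\,dt+\sigma\sqrt{X_t(1-X_t)}\,dB_t, \tag{14}
$$

*whose stationary mean is $m^*$. Almost surely, (2) holds for almost every $t$ with $w_t=w^*(X_t)$, where*

$$
w^*(x)=-\frac\sigma\eta\,\frac{Ax+E}{\sqrt{x(1-x)}},\qquad x\in D. \tag{15}
$$

*(c) For any admissible sets with $u^*\in\mathbb U$ and $v^*\in\mathbb W$, the pair $(u^*,v^*)$ is a saddle point, and the value function (6) equals $\Phi$ on $\bar D$.*

The function $v^*$ is the continuous extension of $\sqrt{x(1-x)}\,w^*(x)$ to $\bar D$. The same extension underlies Eq. (35) of the original paper. Uniqueness of $m^*$, which is assumed there, is not needed.

**Proposition 2** *Suppose that (9)–(11) define $G$ on $\bar D$, with $G(0)$ read as a limit if $c(0)=0$. If $G$ is strictly decreasing, $G(0)>0$, and $G(1)<1$, then (11) has exactly one solution in $D$.*

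**Proposition 3** *Suppose that $c>0$ on $(0,1]$, $M(1)>0$, and $0\le P\le Q$. Then (11) has exactly one solution in $D$ if $G(1)<1$, and none otherwise.*

The original Proposition 3 assumes that $c$ is strictly increasing, $M(1)>0$, $G(1)<1$, and $P\ge0$ is sufficiently small. It is therefore a special case.

#### 3.3.1 Derivation of the solution

Suppose that $0<M<\infty$. The definition of $S$ gives $S(S-2\rho)=2MP$, so

$$
k-b=-2MA=\frac{2MP}S=S-2\rho\ge0. \tag{16}
$$

In particular, $k>0$ and $A(MA-\rho)=-AS/2=P/2$. Together with the definition of $E$, this yields

$$
\frac P2+\rho A=MA^2,\qquad Q+\frac{\sigma^2}2A-(\delta+b)E=-2MAE. \tag{17}
$$

These are the coefficient equations (41)–(42) of Yoshioka (2024). The **Appendix** deduces **Proposition 1** from them and **Lemma 1**.

*Proof of Proposition 2.* The function $G(m)-m$ is continuous and strictly decreasing on $(0,1]$. It is positive near $0$ and negative at $1$. □

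*Proof of Proposition 3.* On $(0,1]$, the function $M$ is finite, positive, continuous, and nonincreasing. By (16), we have $k+b+\delta=S-\sigma^2>0$. Using $k(k+\delta)=b(b+\delta)+(k-b)(k+b+\delta)$ and the definition of $G$, we obtain

$$
k(k+\delta)=b(b+\delta)+\frac{2MP}S(S-\sigma^2),\qquad k(k+\delta)G=\frac{2M}S\Big(QS-\frac{\sigma^2P}2\Big).
$$

Subtract $m$ times the first equality from the second, and multiply by $S/(2M)$:

$$
\frac{Sk(k+\delta)}{2M}\,(G-m)=(Q-Pm)(S-\sigma^2)+\sigma^2\Big(Q-\frac P2\Big)-\frac{b(b+\delta)}2\,m\,\frac SM. \tag{18}
$$

Consider the three terms on the right as functions of $m$. Since $P\le Q$, the first is a product of two nonnegative nonincreasing functions, and the second is a positive constant. In the third,

$$
\frac SM=\frac\rho M+\sqrt{\frac{\rho^2}{M^2}+\frac{2P}M}
$$

is positive and nondecreasing in $m$. Hence $mS/M$ is strictly increasing and tends to $0$ as $m\downarrow0$.

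The right-hand side of (18) is therefore continuous, strictly decreasing, and positive near $0$. It has exactly one zero in $D$ if it is negative at $1$, and none otherwise. Its sign is that of $G(m)-m$. □

#### 3.3.2 Implications of the solution

Identity (13) measures exactly what either player loses by deviating alone. The following remarks explain the hypotheses and are not used in the proofs.

***Remark 1*** The state constraint cannot be imposed on nature alone. Suppose that the agent could choose $u\equiv N$ for any $N>0$, leaving nature to keep $X$ in $\bar D$. Then (7) gives $\sigma\langle v\rangle=-N/\delta+O(1)$. Since $\langle v^2\rangle\ge\delta\langle v\rangle^2$,

$$
J\ge\frac{N^2}{2\delta}\Big(\frac\eta{\sigma^2}-c\Big)-O(N)
$$

uniformly in $v$. When $M>0$, the value would be infinite. This is why admissibility is required of all pairs in $\mathbb U\times\mathbb W$. Parts (a) and (b) of **Proposition 1** do not depend on the choice of these sets.

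***Remark 2*** The original proof of **Proposition 3** asserts that $G$ is decreasing for small $P>0$. This fails if $c(0)=0$, as for $c(m)=c_1m$. To see this, let $0<P<2Q$. Identity (18) is algebraic, so it holds with $m$ and $M$ as independent variables, $G$ being a function of $M$. Put $m=Q/P$ and let $M\to\infty$. The right-hand side tends to $\sigma^2(Q-P/2)>0$, while the prefactor on the left exceeds $P(S-\sigma^2)\to\infty$. Thus $G$ tends to $Q/P$ from above as $M\to\infty$. If $c(0)=0$, this is the limit $m\downarrow0$, so $G(m)$ cannot be decreasing.

***Remark 3*** The interval $[0,Q]$ in **Proposition 3** cannot be lengthened without further assumptions on $c$. Let $Q<P<2Q$, and denote the right-hand side of (18) by $\Psi(m,M)$. By **Remark 2** and continuity, there are $M_2>0$ and $m_2\in(Q/P,1)$ with $\Psi(m_2,M_2)>0$. Fix $m_1\in(Q/P,m_2)$. Then $\Psi(m_1,M_1)<0$ for large $M_1>M_2$, and $\Psi(1,M_3)<0$ for small $M_3\in(0,M_2)$.

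Choose a continuous, strictly decreasing function $M$ on $\bar D$ through $(m_1,M_1)$, $(m_2,M_2)$, and $(1,M_3)$. The cost $c=(2M+\sigma^2/\eta)^{-1}$ is strictly increasing, with $M(1)>0$ and $G(1)<1$. Since $\Psi(0,M(0))>0$, there are three sign changes, and (11) has at least three solutions in $D$.

#### 3.3.3 Ergodic control case

Put $\delta=0$, omit $F$, and let $m^*$ be as in **Proposition 1**. Replace (3) by the average $T^{-1}\mathbb E\int_0^TZ_t\,dt$, and require square integrability only on bounded time intervals. Then (7) and (8) hold with $x$ and $x^2/2$ replaced by terms of size at most $1/T$. The calculation in the **Appendix** gives (13) with $ME^2+O(1/T)$ in place of $\Phi(x)$. Letting $T\to\infty$ recovers the long-run value $ME^2$ of Yoshioka (2024), without a vanishing-discount argument.

## 4. Conclusions

The closed-form solution rests on two identities. Given an interior solution of the consistency equation with $0<M<\infty$, identity (13) gives the saddle point and the value. Identity (18) decides whether such a solution exists under the hypotheses of **Proposition 3**. We have not addressed equilibria whose means do not solve (11), or nonquadratic utilities, for which two moment balances no longer suffice.

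## Appendix

*Proof of Proposition 1*

**(a)** Put $Y=AX+E$ and $z=u+\sigma v$. Add $E$ times (7) and $A$ times (8) to (5), and use (17):

$$
J=\frac A2x^2+Ex+\Big\langle zY-\frac c2u^2+\frac\eta2v^2-MA^2X^2-2MAEX\Big\rangle.
$$

Since $F=\langle ME^2\rangle$ and $2M=1/c-\sigma^2/\eta$, it follows that

$$
\begin{aligned}
J&=\Phi(x)+\Big\langle (u+\sigma v)Y-\frac c2u^2+\frac\eta2v^2-MY^2\Big\rangle\\
&=\Phi(x)-\frac c2\Big\langle\Big(u-\frac Yc\Big)^2\Big\rangle+\frac\eta2\Big\langle\Big(v+\frac{\sigma Y}\eta\Big)^2\Big\rangle.
\end{aligned}
$$

This is (13).

**(b)** Under $(u^*,v^*)$, the drift in (4) is

$$
2MY-bX=2ME-kX=k(m^*-X),
$$

by (11). Hence (4) becomes (14), which is (1) with $k>0$ and $m=m^*\in D$. Fact (J1) gives a unique solution in $\bar D$, and it defines a play because $u^*$ and $v^*$ are bounded on $\bar D$. Fact (J2) gives the stationary state and its mean. Fact (J3) allows division by $\sqrt{X_t(1-X_t)}$ for almost every $t$, which gives (15).

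**(c)** By (13), for all $u\in\mathbb U$ and $v\in\mathbb W$,

$$
J(x,u,v^*)\le\Phi(x)=J(x,u^*,v^*)\le J(x,u^*,v).
$$

Thus $(u^*,v^*)$ is a saddle point. The left inequality bounds (6) above by $\Phi(x)$, and the right inequality bounds it below by $\Phi(x)$. □

## References

Alfonsi, A. (2015). *Affine Diffusions and Related Processes: Simulation, Theory and Applications*. Springer.

Andria, J., Maggistro, R., & Pesenti, R. (2023). Sustainable management of tourist flow networks: A mean field model. Journal of Optimization Theory and Applications, 196, 730–761.

Bardi, M., & Priuli, F. S. (2014). Linear-quadratic N-person and mean-field games with ergodic cost. SIAM Journal on Control and Optimization, 52(5), 3022–3052.

Duncan, T. E., & Pasik-Duncan, B. (2012). A direct method for solving stochastic control problems. Communications in Information and Systems, 12(1), 1–14.

Duncan, T. E., & Pasik-Duncan, B. (2017). A direct approach to linear-quadratic stochastic control. Opuscula Mathematica, 37(6), 821–827.

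Filipović, D., & Larsson, M. (2016). Polynomial diffusions and applications in finance. Finance and Stochastics, 20, 931–972. arXiv:1404.0989.

Forman, J. L., & Sørensen, M. (2008). The Pearson diffusions: A class of statistically tractable diffusion processes. Scandinavian Journal of Statistics, 35(3), 438–465.

Hansen, L. P., & Sargent, T. J. (2001). Robust control and model uncertainty. American Economic Review, 91(2), 60–66.

Helmes, K., & Stockbridge, R. H. (2000). Numerical comparison of controls and verification of optimality for stochastic control problems. Journal of Optimization Theory and Applications, 106, 107–127.

Lasry, J. M., & Lions, P. L. (2007). Mean field games. Japanese Journal of Mathematics, 2(1), 229–260.

Sun, J., Yong, J., & Zhang, S. (2016). Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon. ESAIM: Control, Optimisation and Calculus of Variations, 22(3), 743–769. arXiv:1404.7220.

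Yoshioka, H. (2024). A mean field Jacobi process for modeling sustainable tourism. arXiv:2409.20347.

Yoshioka, H. (2026). A rate-induced tipping in the Pearson diffusion. arXiv:2603.10525.
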